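# With Neighbor-wise Sensing, Fully Distributed Consensus of Nonlinear Agents on Rooted Directed Graphs Is Equivalent to Robust Two-Agent Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note characterizes the agent dynamics that admit a consensus protocol using no information about the graph and no exchange of controller variables. The dynamics may be arbitrary and nonlinear. The agents sample on a common clock, sense each neighbor separately, and may use private random numbers. We prove that one protocol achieves, almost surely, stable leader-follower consensus under decaying sensor noise on every finite directed graph rooted at the leader if and only if one follower can track one leader in the same sense. The decay rate of the two-agent loop is retained on every graph, although the overshoot can be very large. For continuous-time agents that measure their own and their neighbors' states, and whose target motions lie in a compact set, the exact condition for uniform consensus is open-loop asymptotic controllability. In this setting the protocol also works without a leader, and with links that are active only at unknown but bounded intervals. A deterministic version still converges from every initial state, though no uniform bound is proved for it.

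**Keywords.** Multi-agent system, consensus, nonlinear dynamics, directed graph, adaptive control, asymptotic controllability.

## I. Introduction

A consensus protocol is called fully distributed if an agent can design and run it without knowing anything about the network beyond its own neighbors. Classical designs lack this property, because their gains are computed from the Laplacian spectrum. See [2] for linear agents and [3] for nonlinear ones.

Adaptive coupling gains removed this dependence first on undirected graphs [4]. Li, Wen, Duan, and Ren [1] then treated every directed graph with a spanning tree rooted at a leader. Their only condition on the linear agents is stabilizability, which is already needed for a single follower to track the leader. For linear agents, therefore, an unknown network adds no obstruction to the two-agent problem.

Later work extended the adaptive design to output feedback with exchanged observer states [5], $H$-matrix couplings [6], stochastic agents [7], and strict-feedback agents [8]. The recent protocol in [9] that exchanges no controller variables requires minimum-phase agents of relative degree one. All these results need a structure that lets large gains dominate the unknown coupling. Such a structure is generally absent for agents with bounded inputs, nonholonomic constraints, or states on a manifold. On spheres, for instance, neighbor averaging can fail from an open set of initial states even on complete directed graphs [10]. To our knowledge, no necessary and sufficient condition for fully distributed consensus of general nonlinear agents is available.

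In this note we show that the conclusion of [1] does not depend on linearity or on high gain. Throughout, the graph is finite, the agents share a sampling clock, and each neighbor is sensed separately.

1. For arbitrary dynamics, and any sensor that reveals the output distance to a neighbor, a randomized fully distributed protocol that tolerates decaying noise exists for all leader-rooted graphs if and only if such a controller exists for one leader and one follower (Theorem 1).
2. If states are measured and the target motions lie in a compact set, no feedback or robustness hypothesis is needed. Open-loop asymptotic controllability is necessary and sufficient for a randomized protocol to achieve uniform consensus on all graphs with a spanning tree, with or without a leader (Theorem 2).
3. In the second setting, convergence alone needs neither random numbers nor identifiers (Theorem 3).

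The protocol adapts the choice of neighbor rather than a gain. Each agent tracks one neighbor and draws a new one whenever a running measure of its disagreement passes a threshold. No agent can detect a cycle among these choices, and different agents pass the thresholds at different times. The key observation is that an agent that is late in passing a threshold nearly agrees with all its neighbors. Its choice therefore acts only as small sensor noise.

Several ingredients have precedents. Design along a known spanning tree appears, for example, in [11]. Random neighbor selection was used for synchronization on the circle in [12]. Searching through controllers by means of a growing performance index goes back to centralized universal adaptive control [13], [14], and nested level sets are used for simultaneous stabilization in [15]. Independent redrawing by dissatisfied players appears in [16]. Our passage from open-loop controllability to sampled feedback is in the spirit of [17].

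Section II collects notation and Section III states the problem. Section IV proves Theorem 1, and Section V proves Theorems 2 and 3. Section VI gives examples and Section VII concludes.

## II. Mathematical Preliminaries

We write $\mathbf N=\{0,1,\dots\}$ and $s^+=\max\{s,0\}$. The class $\mathcal K_\infty$ consists of the increasing bijections of $[0,\infty)$. For $\sigma\in\mathcal K_\infty$ and $m\in\mathbf Z$, $\sigma^m$ is the $m$-fold composition, with the inverse used for $m<0$. A function $\beta(a,t)$ is of class $\mathcal{KL}$ if it is continuous and increasing in $a$, vanishes at $a=0$, and is nonincreasing in $t$ with limit zero.

A *profile* is a function $\nu\in\mathcal{KL}$ on $[0,\infty)\times\mathbf N$ such that $\nu(\cdot,t)\in\mathcal K_\infty$ and
$$2\nu(a,t)\le\nu(2a,t).\tag{1}$$
Its inverse in the first argument is denoted by $\nu^{-1}(\cdot,t)$. The basic example is $\nu(a,t)=a\mu^t$ with $0<\mu<1$.

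Graphs are finite and directed, with no self-loops. An edge $(j,i)$ means that agent $i$ senses agent $j$, and $\mathcal N_i$ is the set of such neighbors $j$. Each agent numbers its neighbors in an arbitrary fixed order. A directed spanning tree is specified by a root and a parent $\pi(i)\in\mathcal N_i$ for every other node, such that iterating $\pi$ leads to the root. The number of iterations is the *depth* of the node.

**Lemma 1.** If $p:(0,\infty)\to[0,\infty)$ is nondecreasing and $p(a)\to0$ as $a\to0$, then $p\le\gamma$ for some $\gamma\in\mathcal K_\infty$.

*Proof.* Take $\gamma(0)=0$ and $\gamma(a)=a+\int_1^2p(as)\,ds$. ∎

## III. Problem Statement and Motivations

Consider $N$ followers
$$x_i(t+1)=f(x_i(t),u_i(t)),\qquad y_i(t)=h(x_i(t)),\qquad i=1,\dots,N,\tag{2}$$
and a leader $x_0(t+1)=f_0(x_0(t))$, $y_0=h_0(x_0)$. The outputs lie in a metric space $(Y,d)$. The state and input sets are arbitrary, and no regularity of the maps is assumed. Sampled continuous-time agents are included by letting $u_i(t)$ be the input over one sampling period. A given function $\omega(x_i(0),x_0(0))\ge0$ measures the initial mismatch, for example $\|x_i(0)-x_0(0)\|$.

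For each $j\in\mathcal N_i$, follower $i$ obtains the reading $g(x_i(t),r_{ij}(t))$, where $r_{ij}(t)\in Y$ is a possibly noisy copy of $y_j(t)$. We require only that $d(h(x),r)$ can be computed from $g(x,r)$. The relative output $g(x,r)=h(x)-r$ is the main example.

*Assumption 1:* The leader has a directed path in $\mathcal G$ to every follower.

A *protocol* is a causal rule, common to all followers, that computes $u_i(t)$ from the readings of follower $i$ and a private random seed. The seeds are independent. The rule does not depend on $\mathcal G$ or $N$, and the agents exchange no messages.

**Definition 1.** Given a profile $\nu$, *$\nu$-consensus* is achieved on $\mathcal G$ if, for almost all seeds, there is $\gamma_{\mathcal G}\in\mathcal K_\infty$ with the following property. Whenever $a>0$ and
$$\omega(x_i(0),x_0(0))\le a,\qquad d(r_{ij}(t),y_j(t))\le\nu(a,t)\tag{3}$$
for all $i$, $j\in\mathcal N_i$, and $t$, we have
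$$d(y_i(t),y_0(t))\le\nu(\gamma_{\mathcal G}(a),t)\quad\text{for all } i \text{ and } t.$$

This combines global convergence, Lyapunov stability of the error, and tolerance of decaying noise. The gain $\gamma_{\mathcal G}$ may depend on the seeds, but not on the initial states or the noise.

**Definition 2.** A *$\nu$-tracker* with gain $\gamma\in\mathcal K_\infty$ is a deterministic causal rule that computes the input of one follower from the readings $g(x(t),r(t))$, and that satisfies the following for every $a>0$ and every reference sequence $r$. If $\omega(x(0),x_0(0))\le a$ and $d(r(t),y_0(t))\le\nu(a,t)$ for all $t$, then $d(y(t),y_0(t))\le\nu(\gamma(a),t)$ for all $t$.

The output $y(t)$ depends only on $r(0),\dots,r(t-1)$. Hence, if the bound on $r$ holds for $t<t^*$, the bound on $y$ holds for $t\le t^*$. To see this, replace $r$ by $y_0$ from time $t^*$ on.

The usual ways of combining neighbors do not turn a tracker into a protocol. Take the agent $x(t+1)=3x+u$, a leader with zero input, and the tracker $u=-\frac52(x-r)$. Let the edges be $(0,1)$, $(1,2)$, and $(2,1)$. Follower 2 tracks $x_1$, and follower 1 tracks $(1-\lambda)x_0+\lambda x_2$ with $\lambda\in[0,1]$. For positive errors $e_i=x_i-x_0$,
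$$e_1(t+1)+e_2(t+1)\ge\left(\tfrac12+\tfrac52\lambda\right)\big(e_1(t)+e_2(t)\big).$$
Averaging, $\lambda=\frac12$, diverges. Choosing $\lambda\in\{0,1\}$ by a fair coin at every step gives the factors $\frac12$ and $3$, and so diverges almost surely. The constant choice $\lambda=0$ works, but follower 1 is not told which neighbor is the leader.

## IV. Distributed Adaptive Consensus Protocol Design

Suppose that a $\nu$-tracker with gain $\gamma$ is given. Put $\sigma(a)=\gamma(4a)+4a$ and define thresholds by
$$R_0=1,\qquad R_k=\sigma^{|k|+1}(R_{k-1}),\qquad k\in\mathbf Z.\tag{4}$$
Since $\sigma(a)\ge4a$, they increase from $0$ to $\infty$. The seed of follower $i$ is a sequence $\theta_i(k)$, $k\in\mathbf Z$, of independent uniform elements of $\mathcal N_i$. The protocol is
$$\begin{aligned}
\xi_i(t)&=\max_{j\in\mathcal N_i}d(y_i(t),r_{ij}(t)),\\
c_i(t)&=\max\{c_i(t-1),\ \nu^{-1}(\xi_i(t),t)\},\qquad c_i(-1)=0,\\
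r_i(t)&=r_{i\theta_i(k)}(t)\quad\text{if }R_{k-1}<c_i(t)\le R_k.
\end{aligned}\tag{5}$$
While $c_i(t)=0$, the first neighbor is selected. Each follower runs one copy of the tracker, which is never reset, and feeds it the selected reading $g(x_i(t),r_i(t))$. For $\nu(a,t)=a\mu^t$, the adaptive variable is simply $c_i(t)=\max_{s\le t}\mu^{-s}\xi_i(s)$.

**Theorem 1.** For the agents and sensors of Section III and any profile $\nu$, the following are equivalent.

1. A $\nu$-tracker exists.
2. On each graph satisfying Assumption 1, $\nu$-consensus is achieved by some causal controller that knows the graph and all the followers' readings.
3. One protocol achieves $\nu$-consensus on all graphs satisfying Assumption 1.

If they hold, (5) is such a protocol. Almost surely, in every run satisfying (3), each $c_i$ converges to a finite value and each follower changes its selection finitely often.

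*Proof.* Clearly 3) implies 2). To obtain 1) from 2), take the graph with the single edge $(0,1)$ and, if the controller is randomized, fix a seed for which Definition 1 holds.

Assume 1). Fix a spanning tree $\pi$ rooted at the leader. Call $k\in\mathbf Z$ *good* if $|k|\ge N$ and $\theta_i(k)=\pi(i)$ for all followers $i$. For $|k|\ge N$ these events are independent and have the same positive probability. Almost surely, then, the good integers are unbounded above and below. Fix such seeds. The rest of the argument is deterministic.

Consider a run satisfying (3). Let $k=k(a)$ be the least good integer with $R_{k-1}\ge a$, and put $b=R_{k-1}$. Let $t^*\in\mathbf N\cup\{\infty\}$ be the first time at which some $c_i$ exceeds $R_k$. We claim that
$$d\big(r_i(t),r_{i\pi(i)}(t)\big)\le2\nu(b,t),\qquad t<t^*.\tag{6}$$
If $c_i(t)>b$, follower $i$ selects $\theta_i(k)=\pi(i)$, and the left side is zero. If $c_i(t)\le b$, then $\xi_i(t)\le\nu(b,t)$, so both points lie within $\nu(b,t)$ of $y_i(t)$. This proves (6).

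Let $e_i(t)=d(y_i(t),y_0(t))$. We show by induction that every node of depth $m$ satisfies
$$e_i(t)\le\nu(\sigma^m(b),t),\qquad t\le t^*.\tag{7}$$
This is trivial for the leader. For a node of depth $m\ge1$, it follows from (6), (3), the induction hypothesis, and (1) that
$$d(r_i(t),y_0(t))\le3\nu(b,t)+e_{\pi(i)}(t)\le\nu\big(4\sigma^{m-1}(b),t\big),\qquad t<t^*.$$
The initial mismatch is also at most $4\sigma^{m-1}(b)$. Since $\gamma(4\sigma^{m-1}(b))\le\sigma^m(b)$, the observation after Definition 2 gives (7).

All depths are at most $N$. By (7), (3), (1), and (4),
$$\xi_i(t)\le3\nu(\sigma^N(b),t)\le\nu(\sigma^{N+1}(b),t)\le\nu(R_k,t),\qquad t\le t^*.$$
If $t^*$ were finite, this would give $c_i(t^*)\le R_k$ for all $i$, a contradiction. Thus $t^*=\infty$, and $e_i(t)\le\nu(R_{k(a)},t)$ for all $i$ and $t$.

The map $a\mapsto R_{k(a)}$ is nondecreasing. It tends to zero as $a\to0$, because the good integers are unbounded below. Lemma 1 now provides $\gamma_{\mathcal G}$.

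Finally, each $c_i$ is nondecreasing and bounded by $R_k$. Once it is positive, it can pass only finitely many thresholds. ∎

**Remark 1.** By Theorem 1, neither knowledge of the graph nor communication among the followers enlarges the class of agents for which $\nu$-consensus is achievable on all leader-rooted graphs. The profile is the same in all three statements, so an exponential rate of the tracker is retained on every graph. The proof also applies to nonidentical followers whose trackers share $\nu$ and $\gamma$.

**Remark 2.** As in [1], relative measurements suffice whenever they suffice for the tracker. Unlike the protocol in [1], however, (5) needs the individual readings and not only their weighted sum. The followers need not end up with the same index $k$, and their final selections need not form a tree.

**Remark 3.** The price of this generality is the overshoot. The probability that an index $k$ selects a spanning tree equals the number of such trees divided by $\prod_i|\mathcal N_i|$. It is $1$ on acyclic graphs, but $2^{-(N-1)}$ on a bidirectional path with the leader at one end. The resulting bound $\gamma_{\mathcal G}$ can be enormous, so Theorem 1 is a solvability result.

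## V. Extensions to Asymptotically Controllable Agents and Leaderless Graphs

We now replace the existence of a tracker by an open-loop condition, and we no longer require a leader. Consider $N$ identical agents
$$\dot x_i=f(x_i,u_i),\qquad x_i\in X\subseteq\mathbf R^n,\quad u_i\in U\subseteq\mathbf R^p.\tag{8}$$
Here $X$ is closed and invariant, $f$ is continuous and locally Lipschitz in $x$, and inputs are measurable and locally bounded.

The *target motions* are the solutions $\phi_\tau(z)$ of $\dot z=f_0(z)$ in a nonempty closed forward invariant set $Z\subseteq X$ on which $f_0$ is Lipschitz. Typically $f_0=f(\cdot,0)$. By Gronwall's inequality, the maps $\phi_\tau$ with $0\le\tau\le1$ have a common Lipschitz constant $\Lambda\ge1$ on $Z$. We write $\Phi=\phi_1$.

**Definition 3.** The agent (8) is *asymptotically controllable* to the target motions if there is $\beta\in\mathcal{KL}$ such that, for all $x(0)\in X$ and $z\in Z$, some input gives
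$$\|x(\tau)-\phi_\tau(z)\|\le\beta(\|x(0)-z\|,\tau),\qquad\tau\ge0.\tag{9}$$

For sufficiency we shall also need that
$$Z\text{ is bounded, or there is }T_0\text{ with }\beta(\rho,T_0)\le\rho/4\text{ for all }\rho\ge1.\tag{10}$$
The second alternative holds when $\beta(\rho,\tau)=M\rho e^{-\lambda\tau}$. It therefore covers all stabilizable linear agents with $Z=\mathbf R^n$.

At each $t\in\mathbf N$, agent $i$ measures its own state exactly. It also measures $x_j(t)$ if the edge $(j,i)$ is active at that time, and it knows which of its edges are active.

*Assumption 2:* The graph $\mathcal G$ has a directed spanning tree. For some integer $B$, unknown to the agents, every edge is active at least once in any $B$ consecutive sampling instants.

If the root has no neighbors, it is allowed to be an uncontrolled leader performing a target motion. The other agents are not told whether this is the case. Put
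$$\Delta=\max_{i,j}\|x_i(0)-x_j(0)\|+\max_i\operatorname{dist}(x_i(0),Z).$$

**Definition 4.** *Uniform consensus* is achieved for $(\mathcal G,B)$ if, for almost all seeds, there is $\beta_{\mathcal G}\in\mathcal{KL}$ such that every run admits a sequence $z(t)\in Z$ with
$$\|x_i(t+\tau)-\phi_\tau(z(t))\|\le\beta_{\mathcal G}(\Delta,t)\quad\text{for all } i,\ t\in\mathbf N,\ \tau\in[0,1].\tag{11}$$

Thus the agents approach one another and obey the target dynamics with a vanishing error. If $\Delta=0$, they perform the target motion through their common initial state exactly. This excludes the trivial solution of steering all agents to a preassigned trajectory.

### A. A Tracker from Open-Loop Controllability

Let $r(t)\in Z$ be any reference sequence. The controller works in *episodes*, the first of which starts at time $0$.

An episode starting at time $s$ has *radius* $\rho=\|x(s)-r(s)\|$. During it, the agent applies an input from Definition 3 that steers $x$ toward $v(\tau)=\phi_{\tau-s}(r(s))$. One such input is fixed in advance for each pair $(x(s),r(s))$. The episode ends, and the next one starts, at the first integer $s'>s$ with
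$$\|v(s')-r(s')\|>\rho/4\qquad\text{or}\qquad\|x(s')-v(s')\|\le\rho/4.$$
If the first inequality holds, we say that it ends with an *alarm*.

Define the defect of the reference and the tracking error by
$$w(0)=\|x(0)-r(0)\|,\qquad w(t)=\|r(t)-\Phi(r(t-1))\|\quad(t\ge1),$$
$$\varepsilon(t)=\max_{0\le\tau\le1}\|x(t+\tau)-\phi_\tau(r(t))\|.$$

The next lemma constructs a profile in which the gain from $w$ to $\varepsilon$ is linear. It plays a role similar to that of the change of supply functions [18] in [1].

**Lemma 2.** Under (9) and (10), there is a profile $\nu$ satisfying
$$2\nu(a,(t-1)^+)\le\nu(2a,t)\tag{12}$$
and having the following property for all $a>0$ and $t^*\le\infty$. If $w(t)\le\nu(a,t)$ for $t<t^*$, then $\varepsilon(t)\le\nu(4a,t)$ for $t<t^*$.

*Proof.* *Step 1: one episode.* Let $T(\rho)$ be the least integer $T\ge1$ with $\beta(\rho,T)\le\rho/4$. An episode of radius $\rho$ lasts at most $T(\rho)$ steps. The function $T$ is bounded on compact subsets of $(0,\infty)$.

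For integers $s\le t<s'$ we have $\|v(t)-r(t)\|\le\rho/4$, and hence
$$\varepsilon(t)\le\kappa(\rho):=\beta(\rho,0)+\Lambda\rho/4.\tag{13}$$
The next radius $\rho'$ therefore satisfies $\rho'\le\kappa(\rho)+w(s')$. If there is no alarm, then also $\rho'\le\rho/2$.

Suppose that there is an alarm and that $w\le\eta$ on $(s,s']$. We have $v(s)=r(s)$ and
$$\|v(t)-r(t)\|\le\Lambda\|v(t-1)-r(t-1)\|+w(t).$$
Since $v(s')$ and $r(s')$ lie in $Z$, the alarm implies
$$\rho<4\eta\,T(\rho)\Lambda^{T(\rho)}\qquad\text{and}\qquad\rho<4\operatorname{diam}Z.\tag{14}$$

Let $\chi(\eta)$ be the supremum of $\eta$ and all $\rho$ satisfying (14). By (10), for each $\rho_1>0$ the function $T$ is bounded on $\{\rho:\rho_1\le\rho<4\operatorname{diam}Z\}$. Thus $\chi$ is finite and nondecreasing, and $\chi(\eta)\to0$ as $\eta\to0$. Using Lemma 1, choose $\psi\in\mathcal K_\infty$ with $\psi(\eta)\ge\kappa(\chi(\eta))+\eta$. Then
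$$\rho'\le\max\{\rho/2,\psi(\eta)\}\tag{15}$$
whenever $w\le\eta$ on $(s,s']$. The same bound holds if $\rho\le\eta$ and $w(s')\le\eta$.

*Step 2: the worst-case response.* Let $E$ be a positive nonincreasing sequence with limit $E(\infty)$, and suppose that $w\le E$. The first radius is $w(0)$. By (15), all radii are at most $\bar\rho=\psi(E(0))$.

Fix $\eta>E(\infty)$ and $t_1$ with $E(t_1)\le\eta$. Let $\bar T$ bound $T(\rho)$ for $\eta\le\rho\le\bar\rho$. Consider the episode with $s\le t_1<s'$.

- If its radius is at most $\eta$, then by (15) this radius and all later ones are at most $\psi(\eta)$.
- Otherwise it ends by time $t_1+\bar T$. Each later episode obeys (15), and lasts at most $\bar T$ steps if its radius exceeds $\psi(\eta)$.

In both cases, the current radius is at most $\psi(\eta)$ after a time that depends only on $E$ and $\eta$.

Define
$$(SE)(t)=\max\Big\{2E((t-1)^+),\ \sup\varepsilon(t')\Big\},$$
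where the supremum is over all $t'\ge t$ and all runs with $w\le E$. Then $SE$ is positive and nonincreasing, and $E\le E'$ implies $SE\le SE'$. With $\alpha(a)=\kappa(\psi(a))+2a$, the bounds on the radii and (13) give
$$(SE)(0)\le\alpha(E(0)),\qquad(SE)(\infty)\le\alpha(E(\infty)).\tag{16}$$

*Step 3: the profile.* Put $b_k=\alpha^{2k}(1)$ for $k\in\mathbf Z$. For integers $m\le k$, define
$$E^m_m(t)=b_m,\qquad E^m_{k+1}(t)=\max\{(SE^m_k)(t),\ b_{k+1}2^{-t}\},\qquad E_k=\inf_{m\le k}E^m_k.$$
By (16) and induction, $b_k2^{-t}\le E^m_k(t)\le b_k$. The same bounds hold for $E_k$, so $E_k$ is positive and nonincreasing.

Monotonicity gives $SE_k\le E^m_{k+1}$ for every $m\le k$. Also $SE_k\le\alpha(b_k)\le E^{k+1}_{k+1}$. Consequently,
$$SE_k\le E_{k+1}.\tag{17}$$
By the second inequality in (16), $E_k(\infty)\le\alpha^{k-m}(b_m)=\alpha^{k+m}(1)$ for every $m\le k$. Letting $m\to-\infty$ shows that $E_k(\infty)=0$.

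Set $\nu(0,t)=0$ and $\nu(2^k,t)=E_k(t)$, and interpolate linearly in the first argument. By (17), $E_{k+1}(t)\ge2E_k((t-1)^+)$. Hence $\nu$ is a profile satisfying (12).

If $w\le\nu(a,\cdot)$ and $2^{k-1}<a\le2^k$, then $\varepsilon\le SE_k\le E_{k+1}\le\nu(4a,\cdot)$. For $0<t^*<\infty$, continue the reference by $r(t)=\Phi(r(t-1))$ for $t\ge t^*$. This makes the later defects zero and does not change $\varepsilon(t)$ for $t<t^*$. ∎

### B. The Protocol and the Exact Condition

Let $P(x)$ be a nearest point of $Z$ to $x$, chosen by a fixed rule. Then $\|P(x)-z\|\le2\|x-z\|$ for all $z\in Z$. Agent $i$ keeps one candidate reference for each neighbor, and one that continues its own previous reference:
$$r_{ij}(t)=\begin{cases}P(x_j(t)),&(j,i)\text{ active at }t,\\ \Phi(r_{ij}(t-1)),&\text{otherwise,}\end{cases}\qquad r_{ii}(t)=\Phi(r_i(t-1)).\tag{18}$$
At $t=0$, the candidate $r_{ii}$ and those of the inactive edges equal $P(x_i(0))$.

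The agent selects $r_i(t)$ by (5), with $y_i=x_i$, the profile of Lemma 2, and the thresholds $R_k=2^{k|k|}$. The set $\mathcal N_i$ is replaced by $\mathcal N_i\cup\{i\}$, both in $\xi_i$ and in the draws $\theta_i(k)$. The selected reference drives the controller of Section V-A.

Selecting $r_{ii}$ amounts to acting as a leader. In particular, a node that has no neighbors and starts in $Z$ has radius zero in every episode, so it performs a target motion. An uncontrolled leader can therefore be treated as a node running the protocol.

**Theorem 2.** Consider the agents (8) with the state measurements described above, and let $Z$ be compact. The following are equivalent.

1. The agent is asymptotically controllable to the target motions.
2. One protocol achieves uniform consensus, with or without a leader, for every $(\mathcal G,B)$ satisfying Assumption 2.

For unbounded $Z$, statement 2) still implies 1), and 1) implies 2) provided that (10) holds. Under (9) and (10), the protocol above achieves 2), and almost surely each agent changes its selection finitely often.

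*Proof.* Assume 2). Take one leader and one follower joined by an edge that is always active, and fix a seed for which (11) holds. Here $\Delta$ is at most twice their initial distance. The inputs generated by the protocol thus satisfy (9) with $\beta(\rho,\tau)=2\beta_{\mathcal G}(2\rho,\lfloor\tau\rfloor)$.

Now assume (9) and (10). Fix a spanning tree $\pi$ with root $o$, and put $\pi(o)=o$. Choose $a>0$ with $\Delta\le\nu(a,0)$. Suppose that $k$ satisfies $b:=R_{k-1}\ge a$ and $\theta_i(k)=\pi(i)$ for all $i$. Let $t^*$ be the first time at which some $c_i$ exceeds $R_k$. Exactly as in (6),
$$\|r_i(t)-r_{i\pi(i)}(t)\|\le2\nu(b,t),\qquad t<t^*.\tag{19}$$

Call a sequence *small* on a range of times if it is bounded there by $\nu(Cb,t)$, where $C$ depends only on $N$, $B$, and $\Lambda$. By (12), sums, constant multiples, and one-step delays of small sequences are small.

Put $z(t)=r_{oo}(t)$, and let $\delta(t)=\|z(t)-\Phi(z(t-1))\|$ for $t\ge1$. Since $z(t)=\Phi(r_o(t-1))$, inequality (19) gives $\delta(t)\le2\Lambda\nu(b,t-1)$. So $\delta$ is small for $1\le t\le t^*$. Moreover, for all $i$,
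$$\|x_i(0)-z(0)\|\le\nu(b,0),\qquad\|P(x_i(0))-z(0)\|\le2\nu(b,0).\tag{20}$$
Let $e_i(t)=\max_{0\le\tau\le1}\|x_i(t+\tau)-\phi_\tau(z(t))\|$. We prove two implications.

*(A) If $\|r_{i\pi(i)}-z\|$ is small for $t\le t^*$, then $e_i$ is small for $t<t^*$, and $\|x_i-z\|$ and $\|r_{ii}-z\|$ are small for $t\le t^*$.*

By (19), $\|r_i-z\|$ is small for $t<t^*$. For $t\ge1$, the defect of $r_i$ satisfies
$$w_i(t)\le\|r_i(t)-z(t)\|+\delta(t)+\Lambda\|r_i(t-1)-z(t-1)\|.$$
Together with (20), this shows that $w_i$ is small for $t<t^*$. By Lemma 2, so is $\varepsilon_i$, and hence so is $e_i\le\varepsilon_i+\Lambda\|r_i-z\|$. The other two claims follow from (20) at $t=0$, and for $t\ge1$ from
$$\begin{aligned}\|x_i(t)-z(t)\|&\le e_i(t-1)+\delta(t),\\ \|r_{ii}(t)-z(t)\|&\le\Lambda\|r_i(t-1)-z(t-1)\|+\delta(t).\end{aligned}$$

*(B) If $j\in\mathcal N_i$ and $\|x_j-z\|$ is small for $t\le t^*$, then $\|r_{ij}-z\|$ is small for $t\le t^*$.*

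At active times, $\|r_{ij}-z\|\le2\|x_j-z\|$. If the edge is inactive at $t=0$, use (20). At any other inactive time,
$$\|r_{ij}(t)-z(t)\|\le\Lambda\|r_{ij}(t-1)-z(t-1)\|+\delta(t).$$
This recursion is applied fewer than $B$ times in a row, which proves (B).

The hypothesis of (A) holds at the root, because $r_{o\pi(o)}=z$. Applying (A) and (B) alternately down the tree gives the conclusions of (A) for every agent. Then (B) applies to every edge of $\mathcal G$. Hence there is a constant $C^*$, depending only on $N$, $B$, and $\Lambda$, such that
$$\xi_i(t)\le\nu(C^*b,t)\quad(t\le t^*),\qquad e_i(t)\le\nu(C^*b,t)\quad(t<t^*).\tag{21}$$

We have $R_k/R_{k-1}=2^{|2k-1|}$, which is at least $C^*$ for all large $|k|$. For such $k$, (21) rules out a finite $t^*$. Then $c_i(t)\le R_k$ and $e_i(t)\le\nu(R_k,t)$ for all $i$ and $t$.

Almost surely, the indices $k$ with $\theta_i(k)=\pi(i)$ for all $i$ are unbounded above and below. As in Theorem 1, we obtain finitely many changes of selection, and a function $\gamma_{\mathcal G}\in\mathcal K_\infty$ with $e_i(t)\le\nu(\gamma_{\mathcal G}(a),t)$. This is (11) with
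$$\beta_{\mathcal G}(\Delta,t)=\nu\big(\gamma_{\mathcal G}(\nu^{-1}(\Delta,0)),t\big).$$
The case $\Delta=0$ follows by letting $a\to0$. ∎

**Remark 4.** Theorem 2 is the nonlinear counterpart of the stabilizability condition in [1]. For compact $Z$ it requires no growth bound, normal form, or relative degree, and the input set $U$ is arbitrary. If the neighbors' states are measured with errors at most $\nu(a,t)$, the first estimate in (B) gains the small term $2\nu(b,t)$. The bound $e_i(t)\le\nu(\gamma_{\mathcal G}(a),t)$ then remains valid, with a larger $\gamma_{\mathcal G}$.

**Remark 5.** The active graph may be disconnected at every instant, even when the target motions are chaotic. Assumption 2 is nevertheless stronger than general joint connectivity, which is studied for unstable linear agents in [19]. Without a leader, the common motion in (11) has vanishing defects, but it need not approach one exact target trajectory.

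### C. Removing the Random Numbers

An agent can use its own measurement record in place of a seed. Agents with equal records cannot be told apart, as in anonymous networks [20]. Here this causes no difficulty, because such agents already agree.

**Theorem 3.** Suppose that the agents (8) have the state measurements above and satisfy (9) and (10). Then there is a deterministic protocol, using no identifiers, with the following property. In every run under Assumption 2, each agent changes its selection finitely often, and the left side of (11) is at most $\nu(a',t)$ for some sequence $z(t)\in Z$ and some $a'$ depending on the run. In particular, $\|x_i(\tau)-x_j(\tau)\|\to0$ for all $i$ and $j$.

*Proof.* Let $H_i(s)$ be the real vector listing the states, edge activity flags, and measurements of agent $i$ at times $0,\dots,s$. Neighbors are listed in the agent's own order, with zeros for missing measurements. Number the candidates $0,\dots,|\mathcal N_i|$, where $0$ stands for $r_{ii}$.

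A *rule* is a triple $(s,q,F)$, where $s,q\in\mathbf N$ and $F$ is a finitely supported map from finite lists of integers to $\mathbf N$. It selects candidate number $F(\lfloor qH_i(s)\rfloor)$, with the floor taken entrywise. It selects $0$ if $t<s$ or if this number exceeds $|\mathcal N_i|$.

There are countably many rules. Assign one to each $k\in\mathbf Z$ so that every rule occurs for infinitely many positive $k$. Use the protocol of Section V-B with the $k$-th rule in place of $\theta_i(k)$.

Fix a run, a spanning tree $\pi$ with $\pi(o)=o$, and $a>0$ with $\Delta\le\nu(a,0)$. Call two agents *twins* if their records are equal at all times. Twins have the same references, inputs, and trajectories. Choose $s$ and $q$ so large that $\lfloor qH_i(s)\rfloor$ takes different values on different classes of twins.

In each class, choose a representative $i$ of least depth. Let $F$ assign to the class the number that candidate $r_{i\pi(i)}$ has at this representative. The root represents its own class.

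Choose $k$ carrying the rule $(s,q,F)$ and so large that
$$R_{k-1}\ge\max\{a,\max_ic_i(s)\},\qquad R_k\ge C^*R_{k-1}.$$
No agent uses the index $k$ up to time $s$. Hence (19) holds for every representative.

The conclusions of (A) now follow for all agents by induction on depth. For the root, apply (A). For any other representative, apply (B) to its parent and then (A). Every remaining agent inherits the conclusions from its representative, whose depth is no greater. Thus (21) holds and $t^*=\infty$, and we may take $a'=R_k$. ∎

## VI. Illustrative Examples

The following examples are verified analytically.

*Example 1 (linear agents).* Let $x(t+1)=A_dx+B_du$, $y=C_dx$ be stabilizable and detectable, with relative output sensing and a leader with zero input. Take an observer-based stabilizer with zero initial state and closed-loop spectral radius less than $\mu<1$. It is a $\nu$-tracker for $\nu(a,t)=a\mu^t$. Theorem 1 gives consensus at the rate $\mu$ on every leader-rooted graph. After sampling with a suitable period, this includes the agents of [1].

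*Example 2 (no growth condition).* Let $y^{(n)}=F(y,\dots,y^{(n-1)},u)$, where $F$ is smooth, $\partial F/\partial u>0$, and $F$ is onto $\mathbf R$ as a function of $u$. Let $Z$ be any compact forward invariant set of the unforced system, such as a chaotic attractor. The input can impose a Hurwitz linear equation on the error from any target motion. So (9) holds, and Theorems 2 and 3 apply.

*Example 3 (nonholonomic agents on manifolds).* Let $\dot x=\sum_lu_lg_l(x)$ with $\|u\|\le1$ on a compact connected manifold $X=Z\subset\mathbf R^n$, and let $f_0=0$. Suppose that the smooth fields $g_l$ are bracket generating.

By the Chow–Rashevskii theorem [21], the minimum steering time between two points is finite and continuous. By compactness and Lemma 1, it is at most $\alpha(\|x-z\|)$ for some $\alpha\in\mathcal K_\infty$. If $V$ bounds the speed, then (9) holds with
$$\beta(\rho,\tau)=V(2\alpha(\rho)-\tau)^++\rho e^{-\tau}.$$
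Consensus is therefore achievable from every initial state under Assumption 2. This covers underactuated attitude kinematics, and also spheres, where averaging can fail [10].

*Example 4 (an exact threshold).* Let $\dot x=\sin x+u$ with $|u|\le\bar u$ on the circle, and let all unforced solutions be target motions. If $\bar u\le1$, the arc $[\pi/2,3\pi/2]$ is invariant under every input. A follower starting there cannot approach a leader resting at $0$.

Let $\bar u>1$. An angular error of size at most $1$ can be reduced monotonically at a speed of at least $\bar u-1$. From any other state, the input $u=\bar u$ meets the target within time $3\pi/(\bar u-1)$, since a target motion travels at most $\pi$ in total. After meeting the target, the agent applies $u=0$. By Theorem 2, a protocol achieving uniform consensus under Assumption 2 exists if and only if $\bar u>1$.

## VII. Conclusion

For agents that share a clock, sense their neighbors separately, and may randomize, fully distributed consensus on all finite leader-rooted directed graphs is solvable exactly when robust two-agent tracking is. With state measurements and a compact target set, the exact condition is asymptotic controllability, and no leader is needed.

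Several questions are not settled here. One is whether the same conditions suffice when only a weighted sum of the neighbors' outputs is measured. Another is whether the search over selections can be made efficient. We also do not know whether uniform stability is possible without random seeds or identifiers, or whether one protocol can combine exact convergence with bounded errors under persistent noise in this generality.
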